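\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sign}{sign}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{An exact penalty proof of the regret bound\\ for stochastic subgradient apprenticeship learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the high confidence regret bound of Kamoutsi, Banjac and Lygeros for apprenticeship learning in large Markov decision processes, and give a short proof based on a dichotomy. If the penalty weight is below an explicit threshold, every policy satisfies the bound. If it is above, the surrogate loss dominates the empirical error of the extracted policy, so the constraint violation of the output never has to be estimated. The only outside result needed is the Azuma--Hoeffding inequality. The algorithm, the number of demonstrations and the regret bound are unchanged, with all their constants. The condition on the number of iterations has to be corrected: we show by an example that the theorem as printed is false for extremely small failure probabilities. We prove the corrected theorem for all failure probabilities, and the printed one in a range that is optimal up to a constant factor in the exponent.
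\end{abstract}

\section{Introduction}

In apprenticeship learning (AL), a learner observes an expert acting in a Markov decision process (MDP) and tries to perform equally well, knowing only that the cost is a combination of given basis functions~\cite{AN04}. Syed, Bowling and Schapire~\cite{SBS08} expressed this task as a linear program over occupancy measures. For large MDPs with a known cost, Abbasi-Yadkori et al.~\cite{ABM14,ABCM19} restrict such programs to the span of a few features, penalize the constraints, and run stochastic subgradient descent. Kamoutsi, Banjac and Lygeros~\cite{KBL} carried this scheme over to AL. Their main result, \cite[Theorem~1]{KBL}, is a high confidence regret bound for the resulting policy.

Their argument, the only one we know for this result, follows~\cite{ABM14,ABCM19}. It expands occupancy measures in a matrix power series to control the effect of infeasibility. It then imports an optimization bound, \cite[Theorem~3]{ABM14}, which rests on self-normalized martingale inequalities. This bound is used twice, for the objective value of the output and for its constraint violation, and the two estimates are recombined.

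In this work we shorten the argument by observing that the penalty is \emph{exact} whenever the regret bound has any content. The error of the returned policy is then controlled by its surrogate loss alone, and the feasibility estimate and the recombination disappear. In addition, one contraction step replaces the power series, and a scalar martingale replaces the self-normalized bounds.

The statement itself needs one repair. The deviation term in~\cite[Theorem~3]{ABM14} does not scale with the size of the gradient noise, and the iteration count in~\cite{KBL} inherits this omission. As a consequence the printed theorem is false in general (Proposition~\ref{prop:sharp}). Our Theorem~\ref{thm:main} implies the version with the noise scale restored, and also the printed version unless the failure probability is extremely small. There is a second gap in~\cite{KBL}: its use of Hoeffding's inequality calls for order $(1-\gamma)^{-2}$ demonstrations, where $\gamma$ is the discount factor, whereas the theorem provides order $(1-\gamma)^{-1}$. Our proof works with the number stated in the theorem.

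The individual tools are known. Exact penalties are classical~\cite{Zan67,Cla83}. Their saddle-point counterpart, a bounded domain for the multipliers, is used by Jin and Sidford~\cite{JS20} for MDPs with a known cost; see~\cite{KBL21} for a saddle-point method for AL. Both works analyze algorithms different from the one studied here. Contraction arguments for comparing occupancy measures appear, for example, in~\cite{FR20} and~\cite[Appendix~G.7]{Wei25}. Our treatment of the iterates is the usual combination of Zinkevich's telescoping sum~\cite{Zin03} with martingale concentration~\cite{CCG04,NJLS09}. What we add is the dichotomy that reduces the theorem to these tools, and the determination of when the printed statement holds.

\medskip
\noindent\textbf{Notation.}
Matrix norms are induced norms, so $\norm{A^\top z}_1\le\norm{A}_\infty\norm{z}_1$. Rows and columns of $A$ are written $A_{i,:}$ and $A_{:,j}$. A vector splits into nonnegative parts as $u=[u]_+-[u]_-$, and $\sign$ acts entrywise. For a random sequence, $\E_t$ is the expectation given everything drawn before step $t$.

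\section{Preliminaries}

We fix finite sets $\X$ of states and $\A$ of actions, an initial distribution $\nu_0$, and a discount factor $\gamma\in(0,1)$. Two matrices have rows indexed by $\X\times\A$ and columns indexed by $\X$: the transition matrix $P_{(x,a),y}=P(y\mid x,a)$, and $B_{(x,a),y}=\mathbf{1}_{\{x=y\}}$. Both are row stochastic, so neither $P^\top$ nor $B^\top$ increases the $1$-norm. The occupancy measure of a policy $\pi$ is
\[
\mu^\pi(x,a)\triangleq\sum_{t\ge0}\gamma^t\,\Prob^\pi_{\nu_0}[x_t=x,\ a_t=a].
\]
Its total mass is $1/(1-\gamma)$.

We use the Azuma--Hoeffding inequality in the following form~\cite[Lemma~A.7]{CL06}. Let $X_1,\dots,X_n$ be an adapted sequence in which each $X_t$ lies in an interval of length $\ell$ that is determined before step $t$. Then, for $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:AH}
\frac1n\sum_{t=1}^n(\E_tX_t-X_t)\le \ell\sqrt{\frac{\log(1/\beta)}{2n}}.
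\end{equation}

\section{Apprenticeship Learning Framework}

\subsection{Problem statement}

The learner receives $m$ independent trajectories $(x^k_t,a^k_t)_{t\ge0}$, $k=1,\dots,m$, of an expert policy $\pi_E$, which may depend on the history. It also knows a matrix $\Psi=[\psi_1|\dots|\psi_{n_c}]$ of cost basis vectors in $\R^{\X\times\A}$.

\begin{assumption}\label{ass:cost}
Each basis vector satisfies $\norm{\psi_i}_\infty\le1$.
\end{assumption}

The feature expectation vector of the expert and its empirical version are
\[
b\triangleq\Psi^\top\mu^{\pi_E},\qquad
\hat b_i\triangleq\frac1m\sum_{k=1}^m\sum_{t\ge0}\gamma^t\psi_i(x^k_t,a^k_t).
\]
The aim is to make $\norm{\Psi^\top\mu^\pi-b}_1$ small. By duality of norms, this is the largest excess cost of $\pi$ over $\pi_E$ among the costs $\Psi w$ with $\norm{w}_\infty\le1$.

\subsection{The convex optimization view}

The law of $x_{t+1}$ is $P^\top$ applied to the law of $(x_t,a_t)$. Summing over $t$ with weights $\gamma^{t+1}$ gives the Bellman flow equation
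\begin{equation}\label{eq:flow}
(B-\gamma P)^\top\mu^\pi=\nu_0.
\end{equation}
In the other direction, every $u\in\R^{\X\times\A}$ defines a stationary policy $\pi_u$: take $\pi_u(\cdot\mid x)$ proportional to $[u(x,\cdot)]_+$, and uniform if that vector vanishes. The next estimate is \cite[Lemma~2]{KBL}, a refinement of \cite[Lemma~13]{ABCM19}. We prove it from scratch in the appendix.

\begin{lemma}\label{lem:dist}
Every $u\in\R^{\X\times\A}$ satisfies
$(1-\gamma)\norm{\mu^{\pi_u}-u}_1\le2\norm{[u]_-}_1+\norm{(B-\gamma P)^\top u-\nu_0}_1$.
\end{lemma}

\section{Algorithm and main result}

We recall the method of~\cite{KBL}. Fix a nonzero feature matrix $\Phi\in\R^{(\X\times\A)\times d}$, a radius $\rho>0$ and a penalty weight $\lambda>0$. Let $\Theta\triangleq\{\theta\in\R^d:\norm{\theta}_2\le\rho\}$, $\mu_\theta\triangleq\mu^{\pi_{\Phi\theta}}$ and $G\triangleq(B-\gamma P)^\top\Phi$. The policy error, the constraint violation (written $V_1+V_2$ in~\cite{KBL}) and the convex surrogate loss are
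\begin{align*}
J(\theta)&\triangleq\norm{\Psi^\top\mu_\theta-b}_1,\\
V(\theta)&\triangleq\norm{[\Phi\theta]_-}_1+\norm{G\theta-\nu_0}_1,\\
\Loss(\theta)&\triangleq\norm{\Psi^\top\Phi\theta-\hat b}_1+\lambda V(\theta).
\end{align*}
Let $q_1$ and $q_2$ be strictly positive distributions on $\X\times\A$ and $\X$. For samples $s_t\sim q_1$ and $y_t\sim q_2$, put
\begin{align*}
g_t(\theta)&\triangleq\Phi^\top\Psi\sign(\Psi^\top\Phi\theta-\hat b)+\lambda\,\xi_t(\theta),\\
\xi_t(\theta)&\triangleq\frac{G_{y_t,:}^\top}{q_2(y_t)}\sign\big(G_{y_t,:}\theta-\nu_0(y_t)\big)
-\frac{\Phi_{s_t,:}^\top}{q_1(s_t)}\mathbf{1}_{\{\Phi_{s_t,:}\theta<0\}}.
\end{align*}
Averaging over $(s_t,y_t)$ cancels the denominators, so the mean of $g_t(\theta)$ is a subgradient of $\Loss$ at $\theta$. By the triangle inequality, $\norm{\xi_t(\theta)}_2\le C$ and $\norm{g_t(\theta)}_2\le K$, where
\[
C\triangleq\max_s\frac{\norm{\Phi_{s,:}}_2}{q_1(s)}+\max_y\frac{\norm{G_{y,:}}_2}{q_2(y)},\qquad
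K\triangleq\norm{\Phi}_2\sum_{i=1}^{n_c}\norm{\psi_i}_2+\lambda C.
\]
Here $C$ is the constant $C_1+C_2$ of~\cite{KBL}.

\begin{algorithm}[ht]
\caption{SGD-AL~\cite{KBL}, with the starting point indexed by $1$.}\label{alg:sgd}
\begin{algorithmic}[1]
\State Compute $\hat b$ from the $m$ demonstrations and put $\theta_1=0$
\For{$t=1,\dots,T$}
\State Draw fresh independent samples $s_t\sim q_1$ and $y_t\sim q_2$
\State Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-\eta g_t(\theta_t)$ onto $\Theta$
\EndFor
\State Output $\pi_{\Phi\hat\theta_T}$, where $\hat\theta_T=\frac1T\sum_{t=1}^T\theta_t$
\end{algorithmic}
\end{algorithm}

We abbreviate two constants that occur in the regret bound:
\[
\kappa\triangleq\frac{2\norm{\Psi}_\infty}{1-\gamma},\qquad
H\triangleq\norm{\Psi}_\infty\norm{\Phi}_1\rho\sqrt d+\frac{n_c}{1-\gamma}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:cost} holds. Given $\eps,\delta\in(0,1)$, run Algorithm~\ref{alg:sgd} with
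\begin{equation}\label{eq:param}
\lambda=\frac1\eps,\qquad \eta=\frac{\rho}{K\sqrt T},\qquad
m\ge\frac{32n_c^2\log(4n_c/\delta)}{(1-\gamma)\eps^2},
\end{equation}
and
\begin{equation}\label{eq:T}
T\ge\frac{4\rho^2}{\eps^2}\max\left\{K^2,\ \frac{8\lambda^2C^2\log(2/\delta)}{(1+\kappa H)^2}\right\}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
J(\hat\theta_T)\le J(\theta)+\Big(2\kappa+\frac1\eps\Big)V(\theta)+\kappa H\eps+\eps
\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{theorem}

The parameters~\eqref{eq:param} and the conclusion~\eqref{eq:regret} are exactly those of~\cite[Theorem~1]{KBL}. That paper also assumes that the expert is nearly optimal for some cost $\Psi w$ with $\norm{w}_\infty\le1$, and that $\Phi$ has positive entries and $\norm{\Phi}_1=1/(1-\gamma)$. We need neither assumption. In place of~\eqref{eq:T}, it requires
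\begin{equation}\label{eq:printed}
T\ge\frac{4\rho^2}{\eps^2}(1+\kappa\eps)^2\Delta^2,\qquad
\Delta\triangleq K+\sqrt{10\log(2/\delta)}+\sqrt{5d\log(1+\rho^2T/d)}.
\end{equation}
Since $\lambda C\le K$, comparing~\eqref{eq:printed} with~\eqref{eq:T} gives the following at once.

\begin{corollary}\label{cor:printed}
Theorem~1 of~\cite{KBL} holds for all $\delta\in(0,1)$ once the term $\sqrt{10\log(2/\delta)}$ in $\Delta$ is multiplied by the noise bound $\lambda C$. It holds exactly as printed if $8\log(2/\delta)\le(1+\kappa H)^2$, and also if $\lambda C\le1+\kappa H$.
\end{corollary}

For instance, if $\gamma\ge0.9$ and $\norm{\Psi}_\infty\ge1$, then $\kappa H\ge200$, and the printed theorem holds for every $\delta\ge2e^{-5000}$. Our last result shows that some restriction is unavoidable and identifies its order. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
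Call $\eps,\rho,d,n_c,\gamma,\norm{\Psi}_\infty,\norm{\Phi}_1$ the basic parameters.
\begin{enumerate}
\item[(a)] Theorem~1 of~\cite{KBL} is false as printed. It fails on a sequence of instances that satisfy all its hypotheses and have fixed basic parameters, $C\to\infty$ and $\log(2/\delta)=O(C)$.
\item[(b)] It is true as printed whenever $\log(2/\delta)\le c_0C$, where $c_0>0$ depends only on the basic parameters.
\end{enumerate}
\end{proposition}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $\mu=\mu^{\pi_u}$ and $z=\mu-u$. At each state $x$, both $\mu(x,\cdot)$ and $[u(x,\cdot)]_+$ are multiples of $\pi_u(\cdot\mid x)$. Their difference therefore has constant sign, so $\norm{\mu-[u]_+}_1=\norm{B^\top(\mu-[u]_+)}_1$. Since $\mu-[u]_+=z-[u]_-$, it follows that
\[
\norm{z}_1\le\norm{B^\top z}_1+2\norm{[u]_-}_1
\le\gamma\norm{z}_1+\norm{(B-\gamma P)^\top z}_1+2\norm{[u]_-}_1.
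\]
By~\eqref{eq:flow}, $(B-\gamma P)^\top z=\nu_0-(B-\gamma P)^\top u$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dist} gives, for every $\theta$,
\begin{equation}\label{eq:round}
\norm{\Psi^\top\mu_\theta-\Psi^\top\Phi\theta}_1\le\kappa V(\theta).
\end{equation}

\emph{Case $\lambda<\kappa$.} Whatever the output is, every $\theta\in\Theta$ satisfies
\[
J(\hat\theta_T)-J(\theta)
\le\norm{\Psi^\top\mu_{\hat\theta_T}}_1+\norm{\Psi^\top\mu_\theta}_1
\le\frac{n_c}{1-\gamma}+\norm{\Psi^\top\Phi\theta}_1+\kappa V(\theta)
\le H+\kappa V(\theta),
\]
by Assumption~\ref{ass:cost}, \eqref{eq:round} and $\norm{\theta}_1\le\rho\sqrt d$. As $\kappa\eps>1$, this implies~\eqref{eq:regret}.

\smallskip
\emph{Case $\lambda\ge\kappa$.} The penalty now covers the error in~\eqref{eq:round}. With $r\triangleq\norm{\hat b-b}_1$, the triangle inequality gives, for every $\theta$,
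\begin{equation}\label{eq:exact}
J(\theta)-r\le\Loss(\theta)\le J(\theta)+(\kappa+\lambda)V(\theta)+r.
\end{equation}
Choose a minimizer $\theta^*$ of $\Loss$ on $\Theta$, depending only on the demonstrations, and set
\[
X_t\triangleq\langle g_t(\theta_t),\theta_t-\theta^*\rangle,\qquad
Z\triangleq\frac1T\sum_{t=1}^T(\E_tX_t-X_t).
\]
Projection onto $\Theta$ does not increase the distance to $\theta^*$, so
\[
2\eta X_t\le\norm{\theta_t-\theta^*}_2^2-\norm{\theta_{t+1}-\theta^*}_2^2+\eta^2K^2.
\]
Summing from $\theta_1=0$ gives $\frac1T\sum_tX_t\le\frac{\rho^2}{2\eta T}+\frac{\eta K^2}{2}=\rho K/\sqrt T$. By convexity and the subgradient inequality, $\Loss(\hat\theta_T)-\Loss(\theta^*)\le\frac1T\sum_t\E_tX_t\le\rho K/\sqrt T+Z$. Together with~\eqref{eq:exact}, this shows that on every run
\begin{equation}\label{eq:path}
J(\hat\theta_T)\le J(\theta)+(\kappa+\lambda)V(\theta)+\frac{\rho K}{\sqrt T}+Z+2r
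\qquad\text{for all }\theta\in\Theta.
\end{equation}

It remains to apply~\eqref{eq:AH} to $Z$ and $r$. Given the past, which includes the demonstrations, the only random part of $X_t$ is $\lambda\langle\xi_t(\theta_t),\theta_t-\theta^*\rangle$, whose modulus is at most $2\rho\lambda C$. Hence, by~\eqref{eq:T}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:Z}
Z\le4\rho\lambda C\sqrt{\frac{\log(2/\delta)}{2T}}\le\frac{(1+\kappa H)\eps}{2}.
\end{equation}
Since $\norm{\psi_i}_\infty\le\norm{\Psi}_\infty$, each $\hat b_i$ is an average of $m$ independent variables in $[-\kappa/2,\kappa/2]$ with mean $b_i$. Take $\beta=\delta/(4n_c)$ for each coordinate and each sign. By~\eqref{eq:param}, with probability at least $1-\delta/2$,
\[
r\le n_c\kappa\sqrt{\frac{\log(4n_c/\delta)}{2m}}\le\frac{\kappa\eps}{8}.
\]
Finally, $\rho K/\sqrt T\le\eps/2$ and $H\ge1$. So with probability at least $1-\delta$ the last three terms of~\eqref{eq:path} add up to at most $(1+\kappa H)\eps$, and~\eqref{eq:regret} follows.
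\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Take $N\ge2$ states, two actions and $\gamma=1/2$. The process starts at a fixed state $x^\circ$, and every transition leads to a uniformly random state. Let $q_1,q_2$ be uniform, $n_c=d=\rho=1$, $\eps=1/30$, and
\[
\psi_1(x,\cdot)=\big(-\tfrac13,\,1\big),\qquad
\Phi(x,\cdot)=\big(\nu_0(x)+\tfrac1N\big)\big(\tfrac34,\,\tfrac14\big).
\]
The expert always plays the first action, which is optimal for the cost $\psi_1$. The vector $\Phi$ is the occupancy measure of the policy $(\frac34,\frac14)$, so it has positive entries and mass $2$. Thus the standing assumptions of~\cite{KBL} hold, and
\[
\kappa=H=4,\qquad b=-\tfrac23,\qquad \Psi^\top\Phi=0,\qquad G=\nu_0.
\]
We have $V(1)=0$ and $J(1)=2/3$, while $\theta=0$ yields the uniform policy and $J(0)=4/3$. Since $4/3>2/3+17/30$, the bound~\eqref{eq:regret} fails if $\hat\theta_T=0$. Moreover, $g_t(0)=0$ unless $y_t=x^\circ$. The failure probability is therefore at least $(1-1/N)^T$.

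Choose $T=(6000N)^2$ and $\delta=\frac12(1-1/N)^T$, and then $\lambda,\eta,m$ as in~\eqref{eq:param}. We get $C=(5N+3)/2$ and $\log(2/\delta)\le\log4+2T/N=O(N)$. Also $\norm{\Phi}_2\norm{\psi_1}_2\le2\sqrt{2N}$, so both $K$ and $\Delta$ are $75N+O(\sqrt N)$. Condition~\eqref{eq:printed} reads
\[
6000N\ge68\Delta=5100N+O(\sqrt N),
\]
and holds for all large $N$. Yet~\eqref{eq:regret} fails with probability at least $2\delta$.

\smallskip
(b) Condition~\eqref{eq:printed} implies $T\ge4\rho^2K^2/\eps^2$, and the other half of~\eqref{eq:T} was used only in~\eqref{eq:Z}. It thus suffices to show that $\Prob[Z>\tau]\le\delta/2$ for $\tau\triangleq(1+\kappa H)\eps/2$. We use Freedman's inequality~\cite[Theorem~1.6]{Fre75}: if martingale differences have modulus at most $\ell$ and their conditional variances add up to at most $v$, then their sum exceeds $h>0$ with probability at most $\exp\big(-h^2/(2v+2\ell h)\big)$.

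Let $w_t=\theta_t-\theta^*$ and $Y_t=\lambda\langle\xi_t(\theta_t),w_t\rangle$, so that $TZ=\sum_t(\E_tY_t-Y_t)$. Then $|Y_t|\le R\triangleq2\rho\lambda C$ and
\[
\E_t|Y_t|\le\lambda\big(\norm{Gw_t}_1+\norm{\Phi w_t}_1\big)\le3\lambda\norm{\Phi w_t}_1\le M\triangleq6\lambda\norm{\Phi}_1\rho\sqrt d.
\]
Hence $\E_tY_t^2\le RM$, and we may take $\ell=2R$, $v=TRM$ and $h=T\tau$. Using $T\ge R^2/\eps^2$, we obtain
\[
\Prob[Z>\tau]\le\exp\Big(-\frac{T\tau^2}{2R(M+2\tau)}\Big)\le e^{-c_0C},
\qquad c_0\triangleq\frac{\rho\lambda\tau^2}{\eps^2(M+2\tau)}.
\]
The constant $c_0$ depends only on the basic parameters, and $e^{-c_0C}\le\delta/2$ in the stated range.
\end{proof}

\end{document}
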